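# STARTING THE TWO-STEP NEWTON METHOD UNDER THE CONDITION $L_0\eta\le 1/2$: EVALUATION COST IN HILBERT AND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_0\le L$ be the center-Lipschitz and Lipschitz constants of Kantorovich theory on the ball of radius $1/L_0$, and let $\eta$ bound the first Newton step. We assume only $L_0\eta\le1/2$. In a Hilbert space, $O((L/L_0)^{2/5})$ evaluations of the operator and its derivative then give either the solution or a point from which the two-step Newton method converges with order four. This includes the case $L_0\eta=1/2$. For $1/4\le L_0\eta\le1/2$ and tolerances $\varepsilon/L_0\le 1/(16L)$, we determine up to absolute constants the optimal number of evaluations over Hilbert spaces. If also $L\ge2L_0$, we do the same for the number of rounds of simultaneous evaluations over Banach spaces. At $L_0\eta=1/2$ the two answers are $(L/L_0)^{2/5}+\log\log(1/\varepsilon)$ and $(L/L_0)^{1/2}\log(1/\varepsilon)$.

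**MSC 2020.** 65J15; 65H10; 65Y20; 47J25; 49M15.

**Keywords.** Two-step Newton method, Kantorovich hypothesis, center-Lipschitz condition, majorizing sequence, Hilbert space, Banach space, optimal complexity.

## 1. INTRODUCTION

Let $\mathcal F$ be a Fréchet-differentiable operator from a convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We seek a solution $x^\star$ of $\mathcal F(x)=0$. Near a regular solution, the two-step Newton method (TSNM)

$$y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad x_{n+1}=y_n-\mathcal F'(y_n)^{-1}\mathcal F(y_n)$$

has order four. We work under the following conditions $(\mathbf C)$, in which $\eta>0$ and $0<L_0\le L$:

$$\mathcal F'(x_0)^{-1}\in \mathcal L(\mathcal Y,\mathcal X),\qquad \|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta,\qquad \overline U(x_0,1/L_0)\subseteq\mathcal D,$$

and, for all $x,y$ in this closed ball,

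$$\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(x_0)]\|\le L_0\|x-x_0\|,$$

$$\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(y)]\|\le L\|x-y\|.$$

Kantorovich's convergence criterion is $L\eta\le\frac12$ [8]. Much work has gone into replacing $L$ by the smaller constant $L_0$. Argyros and Khattri [2] brought $L_0$ into the analysis of (TSNM), taking as their model the criterion

$$\tfrac18\big(L+4L_0+\sqrt{L^2+8L_0L}\big)\eta\le\tfrac12 \tag{1.1}$$

for Newton's method. Argyros and Hilout [1] weakened (1.1) to

$$\tfrac18\big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\big)\eta\le\tfrac12. \tag{1.2}$$

Both criteria force $L_0\eta\to0$ as $L/L_0\to\infty$. There are also criteria without $L$, such as $L_0\eta\le3-2\sqrt2$ [4] (see also [6]). The limit of all such improvements is

$$h:=L_0\eta\le\tfrac12, \tag{1.3}$$

since otherwise $x-L_0x^2/2-\eta$ has no real zero.

We ask whether order four can be obtained under (1.3) alone, after a start-up phase, and how long that phase must be. There are two obstacles. The ratio $L/L_0$ may be very large. Also, $\mathcal F'(x^\star)$ may be singular or nearly so, and at $h=\frac12$ the sharp error bounds for Newton's method are only linear, even when $L=L_0$ [5].

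An *evaluation* returns $\mathcal F(x)$ and $\mathcal F'(x)$ at one point of $\overline U(x_0,1/L_0)$. A *round* is a finite set of evaluations whose points depend only on earlier rounds. A method knows $\mathcal X,x_0,L_0,L,\eta$, and computations with data already obtained are not counted. The letter $C$ denotes absolute constants. Put

$$\kappa=L/L_0,\qquad b=\kappa^{-1/2},\qquad \mu=\sqrt{1-2h},$$

$$\Lambda=\frac{\ln(1+\mu\kappa^{2/5})}{\mu}\le\kappa^{2/5},\qquad
\Gamma_\varepsilon=\int_0^\infty\frac{d\xi}{(\mu+\varepsilon+\xi)(b+\xi)}=\frac{\ln((\mu+\varepsilon)/b)}{\mu+\varepsilon-b},$$

where the quotients are extended by continuity. Under $(\mathbf C)$ and (1.3) we prove the following.

* In a Hilbert space, $C\Lambda$ evaluations give either $x^\star$ or a point from which the iterates $\bar x_n$ of (TSNM) satisfy $L\|\bar x_n-x^\star\|\le2^{-4^n}$ (Theorem 6).
* In any Banach space, an error $\varepsilon/L_0\le1/(16L)$ is reached in $C\Gamma_\varepsilon+\log_2\log_2(1/\varepsilon)$ rounds (Theorem 7). With one evaluation per round, the first term is multiplied by $4^{\log^*\kappa}$, where $\log^*$ is the iterated logarithm (Theorem 9).
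* Let $h\ge\frac14$ and $\varepsilon/L_0\le 1/(16L)$. Every method, even a randomized one, needs at least a constant multiple of $\Lambda+\log\log(1/\varepsilon)$ rounds in $\ell_2$. If $\kappa\ge2$, it needs at least a constant multiple of $\Gamma_\varepsilon+\log\log(1/\varepsilon)$ rounds in $\ell_1$ (Theorem 11).

The exponent $2/5$ was recently shown to be optimal for monotone variational inequalities; see [12, 13] and the references there. Applied directly to our problem, those results give a start-up cost that is unbounded as $h\to\frac12$. The uniform bound comes from a geometric fact, Lemma 3: the closer the solution is to the boundary of the ball, the better it is approximated by a doubled Newton step.

Lemma 5 adapts the predictor idea of [13], and Lemma 4 uses the extragradient argument of [9, 11]. The iteration of Theorem 7 corrects several steps of a recurrence at once, in the spirit of [3]. The lower bounds use hidden chains of coordinates [10], with a flattened shift as in [7].

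Section 2 treats the majorizing sequence and local convergence. Sections 3 and 4 contain the semilocal analysis in Hilbert and Banach spaces. Lower bounds are proved in §5, and examples are given in §6.

## 2. MAJORIZING SEQUENCE AND LOCAL CONVERGENCE

From now on $(\mathbf C)$ and (1.3) are assumed. We pass to

$$F(x)=L_0\mathcal F'(x_0)^{-1}\mathcal F(x_0+x/L_0),\qquad G(x)=x-F(x),\qquad x\in B:=\overline U(0,1).$$

This preserves Newton steps and multiplies distances by $L_0$. The hypotheses become

$$\|G(0)\|\le h,\qquad \|G'(x)\|\le\|x\|,\qquad \|G'(x)-G'(y)\|\le\kappa\|x-y\|. \tag{2.1}$$

Integration along a segment gives

$$\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|, \tag{2.2}$$

so $G(B)\subseteq B$. Let $\varphi(t)=h-t+t^2/2$, $t^\star=1-\mu$, and $f(t)=\sqrt{\varphi(t)}$ on $[0,t^\star]$. Since $(1-t)^2=\mu^2+2\varphi(t)$, on this interval we have

$$\tfrac45(\mu+f(t))\le1-t\le\mu+\sqrt2f(t),\qquad f(t)^2=(t^\star-t)\Big(\mu+\frac{t^\star-t}2\Big). \tag{2.3}$$

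The first lemma is the classical theorem on the chord method [8], with a count of the steps.

**LEMMA 1.** *Let $t_0=0$, $t_{k+1}=t_k+\varphi(t_k)$, and $g_0=0$, $g_{k+1}=G(g_k)$. Then $\|g_k\|\le t_k<t^\star$ and $\|F(g_k)\|\le\varphi(t_k)$. The operator $F$ has exactly one zero $x^\star$ in $B$. It satisfies $\|x^\star\|\le t^\star$ and*

$$(1-\|x\|)\|x-x^\star\|\le2\|F(x)\|\qquad(x\in B). \tag{2.4}$$

*For $\beta>0$, the first $k$ with $f(t_k)\le\beta$ is at most*

$$1+5\int_\beta^\infty\frac{d\xi}{\xi(\mu+\xi)}=1+\frac5\mu\ln\Big(1+\frac\mu\beta\Big). \tag{2.5}$$

*Proof.* The sequence $t_{k+1}=h+t_k^2/2$ increases strictly to $t^\star$. By (2.2) and induction, $\|g_{k+1}-g_k\|\le t_{k+1}-t_k$. This gives the bounds on $g_k$ and a zero $x^\star=\lim g_k$.

If $h<\frac12$, uniqueness follows from (2.2). If $h=\frac12$, then (2.2) gives $\|y-g_k\|\le1-t_k\to0$ for every zero $y\in B$. Estimate (2.4) follows from (2.2) with $y=x^\star$.

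Finally, $\varphi(t_{k+1})=\frac12(t_k+t_{k+1})\varphi(t_k)\le(1-\frac12(1-t_k))\varphi(t_k)$. By (2.3),

$$f(t_k)-f(t_{k+1})\ge\tfrac15f(t_k)(\mu+f(t_k)).$$

So the integral of $1/(\xi(\mu+\xi))$ over $[f(t_{k+1}),f(t_k)]$ is at least $\frac15$, which proves (2.5). □

Put $\omega=1-\|x^\star\|\ge\mu$. We call $y$ a *good starting point* if $\omega>0$ and $\|y-x^\star\|\le\omega/(2\kappa)$.

**LEMMA 2.** *From a good starting point, Newton's method is well defined, stays in $B$, and has error at most $(\omega/\kappa)2^{-2^k}$ after $k$ steps. The iterates of (TSNM) satisfy*

$$\|\bar x_{n+1}-x^\star\|\le(\kappa/\omega)^3\|\bar x_n-x^\star\|^4,\qquad \kappa\|\bar x_n-x^\star\|\le2^{-4^n}.$$

*Proof.* On $\overline U(x^\star,\omega/2)\subset B$, (2.1) and the Banach lemma give $\|F'(x)^{-1}\|\le2/\omega$. A Newton step therefore turns an error $e$ into an error at most $\kappa e^2/\omega$. □

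## 3. SEMILOCAL CONVERGENCE ANALYSIS IN HILBERT SPACE

In this section $\mathcal X$ is a Hilbert space. Let

$$a=-2F(0)\in B.$$

This is the first Newton step doubled, the classical remedy for a double root.

**LEMMA 3.** *For every $x\in B$,*

$$\|x-a\|^2\le2(1-\|x\|)^2+6\|F(x)\|. \tag{3.1}$$

*In particular, $\|x^\star-a\|\le\sqrt2\,\omega$.*

*Proof.* Put $t=\|x\|$ and $\rho=\|F(x)\|\le2$. Since $a/2=G(0)$, (2.2) gives $\|x-a/2\|\le t^2/2+\rho$. By the parallelogram law,

$$\|x-a\|^2=2\|x-a/2\|^2+\tfrac12\|a\|^2-t^2\le\tfrac12(1-t^2)^2+2t^2\rho+2\rho^2 .$$

This implies (3.1). □

Let $S\subseteq B$ be a closed ball centered at $0$, with metric projection $P_S$ and normal cone $N_S$. We consider operators $H(x)=F(x)+\gamma_0x+g$ with known $\gamma_0\ge0$ and $g\in\mathcal X$. We say that $H$ has *modulus* $\sigma\ge0$ on $S$ if $\langle H'(x)z,z\rangle\ge\sigma\|z\|^2$ for all $x\in S$ and $z\in\mathcal X$. By (2.1), $F$ has modulus $\sigma$ on $\overline U(0,1-\sigma)$.

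A *pair* for $H$ is a couple $(u,v)$ with $u\in S$ and $v\in H(u)+N_S(u)$. Any two pairs satisfy

$$\langle v-v',u-u'\rangle\ge\sigma\|u-u'\|^2. \tag{3.2}$$

If $\sigma>0$, there is exactly one pair of the form $(z,0)$, because $x\mapsto P_S(x-\tau H(x))$ is a contraction for small $\tau>0$. Every pair then satisfies $\|u-z\|\le\|v\|/\sigma$. Also, $\langle F(u),u\rangle\ge0$ when $\|u\|=1$, so

$$\|F(u)\|\le\|v\|\quad\text{for every pair $(u,v)$ for $F$ on $B$.} \tag{3.3}$$

For $y\in S$ and $\gamma\ge0$ with $\sigma+\gamma>0$, the *regularized Newton step* $w=w_\gamma\in S$ is the unique solution of the affine problem

$$0\in H(y)+(H'(y)+\gamma I)(w-y)+N_S(w).$$

By strong monotonicity of this problem, $w_\gamma$ is continuous in $\gamma$ and $\|w_\gamma-y\|\le\|H(y)\|/(\sigma+\gamma)$. With $p=H(w)-H(y)-(H'(y)+\gamma I)(w-y)$, the couple $(w,p)$ is a pair for $H$, and

$$\|p+\gamma(w-y)\|\le\tfrac\kappa2\|w-y\|^2. \tag{3.4}$$

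Computing this pair takes two evaluations, however $\gamma$ is chosen.

**LEMMA 4.** *Let $H$ have modulus $\lambda>0$ on $S$, let $(z,0)$ be a pair, and put $\delta=\lambda/\kappa$. From any $y\in S$, at most $1+\frac43\|y-z\|^2/\delta^2$ regularized Newton steps give a pair $(w,p)$ with $\|p\|\le\frac32\lambda\delta$.*

*Proof.* Take $\gamma=0$ if $\|w_0-y\|\le\delta$. Otherwise choose $\gamma>0$ with $\|w_\gamma-y\|=\delta$. If $\gamma\le\lambda$, then (3.4) gives $\|p\|\le\frac32\lambda\delta$, and we stop.

If $\gamma>\lambda$, then $\|p/\gamma+w-y\|\le\delta/2$, and we repeat the step from $y^+=P_S(y-p/\gamma)$. Since $\langle p,w-z\rangle\ge0$,

$$\begin{aligned}\|y^+-z\|^2&\le\|y-z\|^2-\tfrac2\gamma\langle p,w-z\rangle+\|p/\gamma+w-y\|^2-\|w-y\|^2\\&\le\|y-z\|^2-\tfrac34\delta^2.\end{aligned}$$

This bounds the number of repetitions. □

**LEMMA 5.** (a) *Let $H$ have modulus $\sigma>0$ on $S$, and let a pair $(u,v)$ with $\|v\|\le\rho$ be given, where $\rho>0$. Then a pair $(u',v')$ with $\|v'\|\le\rho/2$ can be found with $C(1+(\kappa\rho/\sigma^2)^{2/5})$ evaluations.*

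(b) *Let $\sigma>0$ and $\theta\ge1$. Suppose that $u,x^\star\in\overline U(0,1-\sigma)$ and $\kappa\|F(u)\|\le\theta\sigma^2$. Then a good starting point can be found from $u$ with $C\theta^{2/5}$ evaluations.*

*Proof.* (a) Here $\kappa$ is used only as an upper bound for a Lipschitz constant, so we may enlarge it and assume $\kappa\rho/\sigma^2\ge128$. Put

$$m=\Big(\frac{\kappa\rho}{4\sigma^2}\Big)^{2/5}\ge4,\qquad\lambda=m\sigma,\qquad\tau=\frac{\lambda^2}\kappa=\frac\rho{4\sqrt m}.$$

While $\|v\|>\rho/2$, apply Lemma 4 to $x\mapsto H(x)+\lambda(x-u)$, starting from $y=P_S(u-v/\lambda)$. It returns $(w,p)$ with $\|p\|\le\frac32\tau$. Replace $(u,v)$ by $(w,v^+)$, where $v^+=p-\lambda(w-u)$. This is a pair for $H$.

Put $d=v^+-v-p$, so that $\lambda(w-u)=p-v^+=-(v+d)$. By (3.2),

$$\langle v^+-v,\,p-v^+\rangle\ge\|v+d\|^2/m.$$

It follows that

$$\|v\|^2-\|v^+\|^2\ge\|d\|^2-\|p\|^2+\tfrac2m\|v+d\|^2.$$

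Since $m\ge4$, we have $\frac12\|d\|^2+\frac2m\|v+d\|^2\ge\|v\|^2/m\ge4\tau^2$. Hence

$$\|v\|^2-\|v^+\|^2\ge\tfrac12\|d\|^2+\tfrac74\tau^2. \tag{3.5}$$

For the point $z$ of Lemma 4 we have $\|w-z\|\le\|p\|/\lambda$. Also $\|y-w\|\le\|d\|/\lambda$, because $P_S$ is nonexpansive. The number of steps used in this application of Lemma 4 is therefore at most

$$1+\tfrac43\big(\|d\|/\tau+\tfrac32\big)^2\le7+\tfrac83\|d\|^2/\tau^2\le6(\|v\|^2-\|v^+\|^2)/\tau^2 .$$

These bounds telescope, so the total number of steps is at most $6\rho^2/\tau^2=96m$.

(b) On $S=\overline U(0,1-\sigma)$, start from the pair $(u,F(u))$ and apply (a) until $\kappa\|v\|\le\sigma^2/2$. The costs sum to at most $C\theta^{2/5}$. The last point lies within $\sigma/(2\kappa)\le\omega/(2\kappa)$ of $x^\star$. □

We can now prove the main convergence result.

**THEOREM 6.** *Let $\mathcal X$ be a Hilbert space, and assume $(\mathbf C)$ and $L_0\eta\le\frac12$. A deterministic method using at most $C\Lambda\le C(L/L_0)^{2/5}$ evaluations finds either $x^\star$ or a good starting point. From the latter, (TSNM) converges with order four, and in the original variables*

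$$L\|\bar x_n-x^\star\|\le2^{-4^n}\qquad(n\ge0).$$

*Proof.* Suppose first that $\mu\kappa^{2/5}\ge1$. Apply Lemma 1 with $\beta=\kappa^{-1/2}\mu^{-1/4}$. Since $\mu/\beta=(\mu\kappa^{2/5})^{5/4}$, this takes at most $C\Lambda$ evaluations. Lemma 5(b) then applies with $\sigma=\mu$ and $\theta=\mu^{-5/2}$, at a cost $C/\mu\le C\Lambda$.

In the remaining case $\Lambda\ge\kappa^{2/5}\ln2$, so it suffices to use $C\kappa^{2/5}$ evaluations. Evaluate at $0$ and at $a$. If $F(a)=0$, we are done, so assume $F(a)\ne0$.

*Regularized problems.* For $\nu>0$, the operator $H_\nu(x)=F(x)+\nu(x-a)$ has modulus $\nu$ on $B$. Let $(z_\nu,0)$ be a pair for it, and put $R_\nu=\|z_\nu-a\|$. Inequality (3.2) for $F$ and the Cauchy–Schwarz inequality give

$$(\nu R_\nu-\nu'R_{\nu'})(R_\nu-R_{\nu'})\le0.$$

Thus $R_\nu$ is nonincreasing in $\nu$. We shall maintain a number $\nu$ and a pair $(u,v)$ for $H_\nu$ such that

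$$r:=\|u-a\|>0,\qquad\|v\|\le\nu r/2. \tag{3.6}$$

Then $\|u-z_\nu\|\le r/2$, and so $r/2\le R_\nu\le3r/2$.

*Initialization.* Let $(w_\nu,p_\nu)$ be the regularized Newton step for $F$ on $B$ from $a$, with $\gamma=\nu$. For large $\nu$ we have $\kappa\|w_\nu-a\|<\nu$. If this held for all $\nu>0$, then (3.3) and (3.4) would give $F(a)=0$ on letting $\nu\to0$. So we can choose $\nu>0$ with $\kappa\|w_\nu-a\|=\nu$. By (3.4), $u=w_\nu$ and $v=p_\nu+\nu(u-a)$ satisfy (3.6). Moreover $R_\nu/\nu\ge1/(2\kappa)$.

*Halving $\nu$.* As long as $r<36\nu$, we perform the following stage. The couple $(u,v-\frac\nu2(u-a))$ is a pair for $H_{\nu/2}$, and its second entry has norm at most $\nu r$. Four applications of Lemma 5(a) give a pair $(u',v')$ with $\|v'\|\le\nu r/16$. Then

$$\|u'-a\|\ge R_{\nu/2}-r/8\ge3r/8,$$

so (3.6) holds for $\nu/2$ and $(u',v')$.

A stage costs at most $C(1+(\kappa R_\nu/\nu)^{2/5})$ evaluations. The quantity $\kappa R_\nu/\nu$ starts at $\frac12$ or more and at least doubles in each stage. It is at most $54\kappa$ whenever a stage is performed. Hence the process stops, and its total cost is at most $C\kappa^{2/5}$.

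*Conclusion.* At the end $\nu\le r/36$, so (3.3) and (3.6) give

$$\|F(u)\|\le\tfrac32\nu r\le r^2/24.$$

Put $\ell=1-\|u\|$. Lemma 3 gives $r^2\le2\ell^2+r^2/4$. Therefore $\ell>0$ and $\|F(u)\|\le\ell^2/9$. By (2.4), $\|u-x^\star\|\le2\ell/9$, so both $u$ and $x^\star$ lie in $\overline U(0,1-\ell/2)$. Lemma 5(b), with $\sigma=\ell/2$ and $\theta=\kappa$, gives a good starting point at a cost $C\kappa^{2/5}$. Lemma 2 gives the error estimate. □

## 4. SEMILOCAL CONVERGENCE ANALYSIS IN BANACH SPACE

Now $\mathcal X$ is an arbitrary Banach space. Throughout this section $0\le\varepsilon\le b$ and $\mu+\varepsilon>0$. Note that $\Gamma_\varepsilon\ge\ln2$.

**THEOREM 7.** *Assume $(\mathbf C)$ and $L_0\eta\le\frac12$. A deterministic method using at most $C\Gamma_\varepsilon$ rounds, each of at most $C\Gamma_\varepsilon$ evaluations, finds either a point within $\varepsilon$ of $x^\star$ or a good starting point, and reports which.*

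By Lemma 2, for $0<\varepsilon\le\frac1{16}$, another $\lceil\log_2\log_2(1/\varepsilon)\rceil$ evaluations take a good starting point to within $\varepsilon$ of $x^\star$.

*Proof.* Run the chord method until $f(t_k)\le b$. By (2.5) this takes at most $1+20\Gamma_\varepsilon$ steps. Call the resulting point $z_0$ and its majorant $s_0$.

*A majorizing sequence.* Define $s_k\in(s_{k-1},t^\star)$ and related quantities by

$$\varphi(s_k)=8\kappa d_k^2,\qquad d_k=s_k-s_{k-1},\qquad\lambda_k=8\kappa d_k,\qquad f_k=f(s_k).$$

Then $d_k=bf_k/\sqrt8$ and $s_k\to t^\star$. Let $N\ge0$ be the first index with $f_N\le\max\{\varepsilon/2,\mu b/3\}$. For $1\le k\le N$ we have $\mu b<3f_{k-1}$, so (2.3) gives

$$f_{k-1}^2=f_k^2+(1-s_k)d_k+\tfrac12d_k^2\le\tfrac{25}{16}f_k^2+\tfrac3{\sqrt8}f_{k-1}f_k .$$

This forces $f_{k-1}\le2f_k$, and hence $d_{k-1}\le2d_k$ for $2\le k\le N$. Furthermore,

$$f_{k-1}-f_k\ge\frac{(1-s_k)d_k}{3f_k}\ge\frac{b(\mu+f_{k-1})}{22}.$$

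Since $\varepsilon/2<f_{k-1}\le b$, each interval $[f_k,f_{k-1}]$ contributes at least $1/132$ to the integral $\Gamma_\varepsilon$. Thus $N\le132\,\Gamma_\varepsilon$.

*An exact trajectory.* There are points $z_k$ such that

$$F(z_k)+\lambda_k(z_k-z_{k-1})=0,\qquad\|z_k-z_{k-1}\|\le d_k. \tag{4.1}$$

Indeed, suppose $\|z_{k-1}\|\le s_{k-1}$ and $\|F(z_{k-1})\|\le\varphi(s_{k-1})$. For $z\in\overline U(z_{k-1},d_k)$, (2.2) gives

$$\|G(z)-z_{k-1}\|\le\varphi(s_{k-1})+s_{k-1}d_k+\tfrac12d_k^2=(1+\lambda_k)d_k.$$

So $z\mapsto(G(z)+\lambda_kz_{k-1})/(1+\lambda_k)$ is a contraction of this ball into itself. Its fixed point $z_k$ satisfies (4.1), $\|z_k\|\le s_k$ and $\|F(z_k)\|\le\varphi(s_k)$. Consequently $z_k\to x^\star$ and $\|z_k-x^\star\|\le t^\star-s_k$.

*The method.* Put $x_0^n=z_0$ for all $n$. In round $n=1,\dots,N$, set $x_n^{n-1}=x_{n-1}^{n-1}$ and evaluate at $x_1^{n-1},\dots,x_n^{n-1}$. Then, for $k=1,\dots,n$ in turn, obtain $x_k^n$ from the linear equation

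$$F(y)+F'(y)(x_k^n-y)+\lambda_k(x_k^n-x_{k-1}^n)=0,\qquad y=x_k^{n-1}. \tag{4.2}$$

Let $E_k^n=\|x_k^n-z_k\|$. For $y\in B$ we have $\|(F'(y)+\lambda_kI)^{-1}\|\le1/\lambda_k$. Subtracting (4.1) from (4.2) therefore gives

$$E_k^n\le E_{k-1}^n+\frac{(E_k^{n-1})^2}{16d_k},\qquad E_0^n=0. \tag{4.3}$$

We show by induction on $n$, and then on $k$, that

$$E_k^n\le2\cdot4^{k-n-1}d_k\qquad(1\le k\le\min\{n+1,N\}).$$

For $k\le n$, put $\beta=2\cdot4^{k-n-1}\le\frac12$. Then (4.3) gives $E_k^n\le(\beta/2+\beta^2)d_k\le\beta d_k$. For $k=n+1$, we have $E_{n+1}^n\le E_n^n+d_{n+1}\le2d_{n+1}$. All the points stay in $B$, because $s_k+d_k/2\le1$ by (2.3).

It follows from (2.3) that

$$\|x_N^N-x^\star\|\le\min\{\sqrt2f_N,\ f_N^2/\mu\}+bf_N/5,$$

where the second entry of the minimum is omitted if $\mu=0$. This is at most $\varepsilon$ if $f_N\le\varepsilon/2$. It is at most $\mu/(2\kappa)$ if $f_N\le\mu b/3$. □

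Simultaneous evaluations can be avoided at a very small loss. Let $\log^*q$ be the number of times $\log_2$ must be applied to $q$ to obtain a number at most $1$.

**LEMMA 8.** *Let $H(x)=F(x)+\gamma x+g$ with $\gamma\ge0$, and let $\rho,\sigma>0$. Assume that $\|H(z)\|\le\rho$, that $V=\overline U(z,4\rho/\sigma)\subseteq B$, and that $1+\gamma-\|x\|\ge\sigma$ on $V$. Put $q=\sqrt{\kappa\rho}/\sigma$, and let $l\ge\log^*q$ and $j\ge1$ be integers. Then a point $z'\in V$ with $\|H(z')\|\le2^{-j}\rho$ can be found with at most $A_lq+j$ evaluations, where $A_l=\frac{16}3(4^l-1)$.*

*Proof.* On $V$ we have $\|H(x)-H(y)\|\ge\sigma\|x-y\|$ and $\|H'(x)^{-1}\|\le1/\sigma$. Each step below replaces $(z,\rho)$ by $(z',\rho')$ with $\|H(z')\|\le\rho'$ and $\|z'-z\|\le4(\rho-\rho')/\sigma$. The balls are therefore nested, and the hypotheses persist.

If $q\le1$, a Newton step does this with $\rho'=\rho/2$. This settles the case $l=0$.

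If $q>1$, put $q'=\max\{1,\log_2q\}$ and $m=q/q'$. The operator $\widetilde H(x)=H(x)+(m-1)\sigma(x-z)$ satisfies the hypotheses with $m\sigma,q',l-1$ in place of $\sigma,q,l$. Also $\lceil\log_2(4m)\rceil\le4q'$. By induction, $(A_{l-1}+4)q'$ evaluations give $z'$ with $\|\widetilde H(z')\|\le\rho/(4m)$. Hence

$$\|z'-z\|\le\Big(1+\frac1{4m}\Big)\frac\rho{m\sigma},\qquad\|H(z')\|\le\Big(1-\frac1{2m}\Big)\rho=:\rho'.$$

This step lowers $q$ by at least $q/(4m)=q'/4$. Repeating it, we reach $q\le1$ after at most $4(A_{l-1}+4)q=A_lq$ evaluations. Then $j$ Newton steps finish the task. □

**THEOREM 9.** *Under the hypotheses of Theorem 7, its conclusion can be reached with at most $C\,4^{\log^*\kappa}\,\Gamma_\varepsilon$ evaluations in total.*

*Proof.* For $0<s\le h$, put $F_s=F-(s/h)F(0)$ and $r=\sqrt{\mu^2+s}$. We maintain a point $x\in B$ with $\|F_s(x)\|\le s/16$, starting from $x=0$ and $s=h$. By (2.2), such a point satisfies

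$$\|x\|\le h-s+\tfrac12\|x\|^2+s/16.$$

Thus $\varphi(\|x\|)\ge s/2$, which means $1-\|x\|\ge r$. By (2.4), $\|x-x^\star\|\le3s/r$. We stop as soon as $3s/r\le\max\{\varepsilon,\mu/(2\kappa)\}$.

Otherwise, Lemma 8 applies to $F_s$ with $z=x$, $\sigma=r/2$ and $\rho=s/16$. Here $q=\sqrt{\kappa s}/(2r)\le\kappa$, and we obtain $x'$ with $\|F_s(x')\|\le s/32$. Such a point is also given by $\lceil2/r\rceil$ iterations of $I-F_s$, which maps $V$ into itself with Lipschitz constant $1-r/2$. We use whichever procedure has the smaller bound, and replace $(x,s)$ by $(x',33s/34)$. This preserves the invariant.

Write $\xi=\sqrt s$. The cost of this stage is at most

$$C4^{\log^*\kappa}\Big(1+\frac{\min\{1,\xi/b\}}r\Big)\le C4^{\log^*\kappa}\frac{\xi}{(\mu+\varepsilon+\xi)(b+\xi)},$$

because $\max\{\varepsilon,\mu b\}/3<\xi\le1$ before termination. The values of $\xi$ form a geometric progression with a fixed ratio. The sum of the last fractions is therefore at most $C\Gamma_\varepsilon$. □

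## 5. LOWER BOUNDS

A method with $n$ rounds is *$\varepsilon$-accurate on $\mathcal X$* if, for every $G$ satisfying (2.1), its output is within $\varepsilon$ of $x^\star$ with probability at least $\frac12$. It may be randomized. It may use up to $J$ evaluations per round, where $J$ is any finite number.

Index the coordinates of $\ell_1$ by $\mathbb N^2$ and those of $\ell_2$ by $\{0\}\cup\mathbb N^2$. For $c=(c_1,\dots,c_{n+1})\in\mathbb N^{n+1}$, let $u_i$ be the unit vector with index $(i,c_i)$, and let $x[i]$ be the corresponding coordinate of $x$.

**LEMMA 10.** *Let $\mathcal X$ be $\ell_1$ or $\ell_2$, let $\delta>0$ and $0<\varepsilon<1$. Suppose that the operators $G_c=T_0+T_1+\dots+T_n$ satisfy (2.1) and have the following properties.*

1. *The dependence of $T_0$ on $c$ is through $c_1$ only, and that of $T_i$, $i\ge1$, is through $c_i,c_{i+1}$ only.*
2. *For $i\ge1$, $T_i$ and $T_i'$ vanish at every $x\in B$ with $|x[i]|\le\delta$.*
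3. *The fixed point of every $G_c$ satisfies $x^\star[n+1]>\varepsilon+\delta$.*

*Then no method with $n$ rounds is $\varepsilon$-accurate on $\mathcal X$.*

*Proof.* Choose the $c_i$ independently and uniformly from $\{1,\dots,M\}$. Simulate the method, answering round $k$ with the operator $T_0+\dots+T_{k-1}$. The points of round $k$ are then independent of $c_k,\dots,c_{n+1}$, and the output $z$ is independent of $c_{n+1}$.

A vector of norm at most $2$ has at most $4/\delta^2$ coordinates exceeding $\delta$ in absolute value. So, with probability at least $1-4(nJ+1)/(\delta^2M)$, both of the following hold:

* every point $x$ of every round $k$ has $|x[i]|\le\delta$ for all $i\ge k$;
* either $\|z\|>2$ or $|z[n+1]|\le\delta$.

On this event the simulation coincides with the true run on $G_c$, and the error exceeds $\varepsilon$. For large $M$, some $c$ therefore has failure probability greater than $\frac12$. □

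We use two further facts. First, for $K>0$ and $\delta\ge0$, the function

$$\psi(y)=\int_0^y\min\{1,K(\xi-\delta)_+\}\,d\xi$$

vanishes with its derivative for $y\le\delta$. Its derivative takes values in $[0,1]$ and is $K$-Lipschitz. Moreover,

$$0\le\psi(y)\le y_+,\qquad\psi(y)\ge y-\delta-\frac1{2K},\qquad y\le\delta+\psi(y)+\sqrt{2\psi(y)/K}. \tag{5.1}$$

Second, let $Q$ be a homogeneous quadratic map with $\|Q'(x)\|\le\|x\|$. Let $P(0)=0$ and $\|P'\|\le1$, with $P'$ being $(\kappa-1)$-Lipschitz. By the chain rule,

$$G=g+P\circ Q\ \text{ satisfies (2.1) whenever }\|g\|\le h. \tag{5.2}$$

**THEOREM 11.** *Let $\frac14\le h\le\frac12$ and $0<\varepsilon\le1/(16\kappa)$. Suppose that a method with $n$ rounds is $\varepsilon$-accurate on $\mathcal X$.*

(a) *If $\mathcal X=\ell_1$ or $\ell_2$, then $n\ge\max\{1,\log_2\log_2(1/\varepsilon)-2\}$.*

(b) *If $\mathcal X=\ell_2$, then $n\ge\Lambda/31$.*

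(c) *If $\mathcal X=\ell_1$ and $\kappa\ge2$, then $n\ge\Gamma_\varepsilon/100$.*

*Proof.* (a) Take $K=1$ and $G_c(x)=hu_1+\sum_{i=1}^n\psi(x[i])u_{i+1}$. This operator satisfies (2.1). As $\delta\to0$, the coordinate $x^\star[n+1]$ tends to $2(h/2)^{2^n}$. Lemma 10 gives $2\cdot8^{-2^n}\le\varepsilon$, and (a) follows.

(b) If $\kappa<5000$, then $\Lambda<31$ and (a) suffices. Otherwise put

$$r=\max\{\mu,20\kappa^{-2/5}\}\le2^{-1/2},\qquad Z=r\kappa^{2/5}\ge20,$$

$$\beta=r^{3/2}/7,\qquad\alpha=\sqrt{h^2-\beta^2},\qquad K=\kappa-1,\qquad\delta=1/(2K).$$

Write $x=(t,w)\in\mathbb R\oplus\ell_2(\mathbb N^2)$, and define

$$Q(t,w)=\big(\tfrac12(t^2-\|w\|^2),\,tw\big),\qquad P(t,w)=\Big(t,\ \sum_{i=1}^n\psi(w[i])u_{i+1}\Big).$$

We have

$$\|Q'(x)(\tau,\zeta)\|^2=t^2\tau^2+t^2\|\zeta\|^2+\tau^2\|w\|^2+\langle w,\zeta\rangle^2\le\|x\|^2\|(\tau,\zeta)\|^2.$$

By (5.2), $G_c=(\alpha,\beta u_1)+P\circ Q$ satisfies (2.1). It also has properties 1 and 2 of Lemma 10. Its fixed point is $(t,\sum_{i=1}^{n+1}w_iu_i)$, where

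$$w_1=\beta,\qquad w_{i+1}=\psi(tw_i),\qquad(1-t)^2=1-2\alpha+\|w\|^2.$$

If $t\le0$, then $w=\beta u_1$ and $t\ge\alpha-\beta^2/2>0$, a contradiction. Also $t<1$, since $x^\star\in B$ and $w\ne0$. Hence $w_{i+1}\le tw_i$ and $\|w\|^2\le\beta^2/(1-t)$. As $h-\alpha\le4\beta^2$, we obtain

$$(1-t)^2\le r^2+\frac{9\beta^2}{1-t}.$$

By the choice of $\beta$, this forces $1-t\le1.1r$.

Now (5.1) gives $w_{i+1}\ge(1-1.1r)w_i-1/K$. Since $1-1.1r\ge e^{-2.2r}$ and $1.1K\ge\kappa$, it follows that

$$r\kappa\,w_{n+1}\ge\tfrac17Z^{5/2}e^{-2.2rn}-1.$$

If $n\le(\ln Z)/(2r)$, the right side is at least $20^{1.4}/7-1>8$. Then $w_{n+1}>8/\kappa>\varepsilon+\delta$, contrary to Lemma 10. Hence $n>(\ln Z)/(2r)$. For either value of $r$, this is at least $\Lambda/14$.

(c) Let $e_{i,k}$ be the unit vectors of $\ell_1$. Define a symmetric bilinear map $W$ of norm one by

$$W(e_{i,k},e_{j,l})=e_{j,l}\quad(i<j),\qquad W(e_{i,k},e_{i,l})=\tfrac12(e_{i,k}+e_{i,l}).$$

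Put $Q(x)=\frac12W(x,x)$. If $\Sigma_i(x)$ is the sum of the coordinates of $x$ with first index at most $i$, then

$$Q(x)_{i,k}=\tfrac12(\Sigma_{i-1}(x)+\Sigma_i(x))\,x_{i,k}.$$

Take $K=(\kappa-1)/2\ge\kappa/4$ and

$$P(y)=y+\sum_{i=1}^n\psi(y[i])(u_{i+1}-u_i),\qquad G_c=hu_1+P\circ Q.$$

The columns of $P'$ are probability vectors, and $P'$ is $2K$-Lipschitz. So (5.2) applies. Properties 1 and 2 of Lemma 10 hold because $Q$ does not depend on $c$ and $|Q(x)[i]|\le|x[i]|$ on $B$.

Let $s_0=0$ and $s_{n+1}=t^\star$. For $1\le i\le n$, let $s_i$ be the unique solution in $[s_{i-1},t^\star]$ of

$$\varphi(s_i)=\psi\big(\tfrac12(s_i^2-s_{i-1}^2)\big). \tag{5.3}$$

Then $x^\star=\sum_{i=1}^{n+1}(s_i-s_{i-1})u_i$. Indeed, the image of this point under $G_c$ is a combination of $u_1,\dots,u_{n+1}$. By (5.3) and $\varphi(t^\star)=0$, the partial sums $\Sigma_i$ of the image are again $s_i$.

Lemma 10 gives $t^\star-s_n\le\varepsilon+\delta$ for every $\delta>0$. The $s_i$ depend continuously on $\delta\ge0$, so we may now take $\delta=0$ and have $t^\star-s_n\le\varepsilon$.

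Put $f_i=f(s_i)$. From (5.1) and (5.3) we get $s_1\ge h\ge\frac14$, and then

$$s_i-s_{i-1}\le4(s_i^2-s_{i-1}^2)\le24f_i(f_i+b).$$

Since $f$ is decreasing, the substitution $\xi=f(t)$ and (2.3) give

$$24n\ge\int_0^{s_n}\frac{dt}{f(t)(f(t)+b)}\ge\int_{f_n}^{1/2}\frac{d\xi}{(\mu+\xi)(b+\xi)}.$$

By (2.3), $f_n\le\mu+\varepsilon$ and $f_n\le\sqrt\varepsilon\le b/4$. Shifting the variable by $f_n$, we obtain

$$24n\ge\frac14\int_0^{1/4}\frac{d\xi}{(\mu+\varepsilon+\xi)(b+\xi)}\ge\frac{\Gamma_\varepsilon-4}4.$$

Since $n\ge1$, this gives $\Gamma_\varepsilon\le100n$. □

**REMARK 12.** 1) Let $\frac14\le h\le\frac12$ and $0<\varepsilon\le1/(16\kappa)$. Over Hilbert spaces, the optimal numbers of evaluations and of rounds are both of order $\Lambda+\log\log(1/\varepsilon)$. For $\kappa\ge2$, the optimal number of rounds over Banach spaces is of order $\Gamma_\varepsilon+\log\log(1/\varepsilon)$. At $h=\frac12$ these orders are

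$$\kappa^{2/5}+\log\log(1/\varepsilon)\qquad\text{and}\qquad\kappa^{1/2}\log(1/\varepsilon).$$

2) One step of (TSNM) takes a good starting point to within $1/(16\kappa)$ of $x^\star$. So, for $h\ge\frac14$, every start-up procedure on $\ell_2$ needs at least $\Lambda/31-2$ rounds. For $h=\frac12$ and $\kappa\ge2$, letting $\varepsilon\to0$ in Theorem 11(c) shows that no fixed number of evaluations suffices on $\ell_1$. Thus Theorem 6 does not extend to all Banach spaces.

3) In the range of Theorem 11(c), the optimal total number of evaluations over Banach spaces is determined only up to the factor $4^{\log^*\kappa}$. We do not know whether this factor can be removed.

4) The constants have not been optimized, and the work of solving the affine subproblems is not counted. We make no claim that (TSNM) started at $x_0$ itself converges under (1.3).

## 6. NUMERICAL EXAMPLES

**Example 1.** Let $\mathcal X=\mathbb C$, viewed as the Euclidean plane, and let $F(z)=z-z^2/2-e^{i\vartheta}/2$. Then $h=\frac12$ and $\kappa=1$. For small $\vartheta>0$, put $\zeta=\sqrt{1-e^{i\vartheta}}\sim\sqrt\vartheta\,e^{-i\pi/4}$. We have $x^\star=1-\zeta$ and $a=1-\zeta^2$, so

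$$|x^\star-a|\sim\sqrt\vartheta,\qquad\omega\sim\sqrt{\vartheta/2}.$$

The constant $\sqrt2$ in Lemma 3 is therefore best possible.

At $\vartheta=0$, the Newton iterates from $0$ are $1-2^{-k}$. By continuity, the number of Newton steps needed to reach a good starting point tends to infinity as $\vartheta\to0$. The cost in Theorem 6 is bounded independently of $\vartheta$.

**Example 2.** Let $L/L_0=10^5$. Kantorovich's criterion, (1.1) and (1.2) allow $h$ up to about $5.0\cdot10^{-6}$, $2.0\cdot10^{-5}$ and $6.3\cdot10^{-3}$, respectively. Theorems 6 and 7 allow $h$ up to $\frac12$. Table 1 lists the quantities that govern their start-up costs.

| $\mu=\sqrt{1-2h}$ | $10^{-1}$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $0$ |
|---|---|---|---|---|---|
| $\Lambda$ (Hilbert) | 24.0 | 69.3 | 99.5 | 100.0 | 100 |
| $\Gamma_0$ (Banach) | 35.7 | 168 | 1128 | 4005 | $\infty$ |

Table 1. Start-up costs, up to absolute constant factors, for $L/L_0=10^5$.
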